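# A Short Proof for Shuffled Successive Elimination in the Non-stationary Stochastic Bandit Problem

Claude

*Autonomous unpublished manuscript*

### Abstract

We study best-arm identification among $K$ arms whose reward distributions vary over time. Allesiardo, Féraud and Maillard showed that SUCCESSIVE ELIMINATION, with the arms shuffled before each round, finds the best arm with probability $1-\delta$ in $O(K\Delta^{-2}\log(K/(\delta\Delta)))$ plays, where $\Delta$ is a time-averaged gap. We give a short proof of this theorem from first principles, for the same algorithm and under the same assumption. Discarding the best arm and stopping too late both imply the same kind of one-sided deviation, and a single exponential moment bounds its probability. We then deduce their sample complexity bound for the variant with random resets, including the cost of the runs that fail.

## 1 Introduction

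In a multi-armed bandit problem, a player repeatedly selects one of $K$ arms and sees only the reward of that arm. In best-arm identification, she must stop and name the best arm, with a probability of error at most $\delta$. The number of plays she needs is the *sample complexity*.

In the **stationary** problem, a classical strategy is to sample the arms in turn and discard those that fall behind. It goes back at least to Paulson [9], who already compared the best arm with each rival through sums of differences. Its usual bandit form is SUCCESSIVE ELIMINATION [4]. The textbook analysis [10] builds a confidence interval for each arm from independent, identically distributed rewards.

In the **non-stationary** problem, a fixed order of play can be misled by oscillating means. Allesiardo, Féraud and Maillard [1, 2] therefore shuffle the arms before each round. The sample complexity of the resulting algorithm, SER3, is the main theorem of [1]. We know of no proof of it other than theirs, and later work such as [5] uses SER3 as a subroutine.

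The closest other analyses concern different algorithms. Fiez et al. [6] follow the estimated gaps to the optimal arm, as we do, starting from two-sided always-valid confidence intervals. Zierahn et al. [11] use exponential supermartingales for pairs of arms. For unknown gaps that are constant in time, they obtain a bound that is asymptotic as $\delta\to0$.

In the **switching** problem [7], the best arm itself changes. The algorithm SER4 of [1] handles this by restarting SER3 at random times.

**Our contribution.** We prove Theorem 1 of [1] in full, with a slightly smaller constant. Three parts of the proof in [1] are no longer needed. (Our comparisons and equation numbers refer to that version.)

- We build no confidence interval for any arm, and we never expand the expectation of an empirical mean over the realizations of the algorithm. One conditional expectation, taken over a single round, replaces this material (equations (8)–(15) there).
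- We do not analyze correctness and termination separately. One family of one-sided events covers both.
- We evaluate the elimination threshold at one round only, in one line. The expansion in iterated logarithms and the monotonicity argument around (16) disappear.

The proof uses Taylor's formula, Markov's inequality and a union bound. The tools are classical: the exponential moment method is due to Hoeffding [8] and Azuma [3], and pairwise comparison is credited above. Our contribution is the shorter route, which also avoids an independence property that the rewards collected by SER3 need not have (Remark 1).

Section 2 fixes the model. Sections 3 and 4 state the results without and with switches. The proofs are in Appendix A.

## 2 Setting

**The problem.** There are $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$. At time $t$, arm $k$ has a reward $y_k(t)\in[0,1]$ of mean $\mu_k(t)$. The distributions are arbitrary but fixed before the game. The vectors $y(t)=(y_k(t))_{k\in[K]}$ are independent of each other and of the player's randomization. We write

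$$\Delta_{k,k'}(t)=\mu_k(t)-\mu_{k'}(t).$$

**Sample complexity.** Fix $\delta\in(0,1/2]$. An algorithm has sample complexity at most $B$ if, with probability at least $1-\delta$, it stops within $B$ plays and returns the optimal arm. All logarithms are natural.

## 3 Best Arm Identification without Switches

### 3.1 Successive Elimination with shuffling

**The algorithm.** As in the analysis of [1], the tolerance parameter $\epsilon$ of SER3 is zero. Set

$$\tau_{\min}=\log\frac K\delta,\qquad r_\tau=\sqrt{\frac2\tau\log\frac{4K\tau^2}{\delta}}.$$

---

**Algorithm 1** SER3 (Allesiardo, Féraud and Maillard [1])

Start with $S_1=[K]$. For $\tau=1,2,\dots$, as long as $|S_\tau|>1$:

1. Play each arm of $S_\tau$ once, in a fresh uniformly random order.
2. For $k\in S_\tau$, let $\hat\mu_k(\tau)$ be the average of the $\tau$ rewards received from $k$.
3. If $\tau\ge\tau_{\min}$, discard every $k$ with $\max_{k'\in S_\tau}\hat\mu_{k'}(\tau)-\hat\mu_k(\tau)\ge r_\tau$.
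4. Let $S_{\tau+1}$ be the set of remaining arms.

Return the last arm.

---

An empirical leader is never discarded, so $S_\tau$ is never empty. After the algorithm stops, we keep $S_\tau$ equal to the final singleton.

**The mean gap.** Round $i$ starts at time $t_i=1+\sum_{j<i}|S_j|$. A *realization* of $\tau$ rounds is a sequence $(t_i,|S_i|)_{i\le\tau}$ that the algorithm can produce. The gap between the optimal arm $k^*$ and an arm $k$ over round $i$ is

$$g_k(i)=\frac1{|S_i|}\sum_{t=t_i}^{t_i+|S_i|-1}\Delta_{k^*,k}(t).$$

**Assumption 1** (Mean gap [1]). *There is $\Delta\in(0,1]$ such that, for every $k\ne k^*$ and every realization of $\tau\ge\tau_{\min}$ rounds,*

$$\frac1\tau\sum_{i=1}^{\tau}g_k(i)\ge\Delta.\tag{1}$$

In particular, $\Delta$ may be the minimal mean gap that appears in Theorem 1 of [1]. The individual gaps $g_k(i)$ may be negative.

**Hoeffding's lemma.** We need one classical estimate, whose proof we recall.

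**Lemma 1** (Hoeffding [8]). *If $X$ takes values in $[-1,1]$, then $\mathbb E\,e^{\lambda(\mathbb EX-X)}\le e^{\lambda^2/2}$ for every real $\lambda$.*

*Proof.* Let $\psi(\lambda)$ be the logarithm of the left side. Then $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(\lambda)$ is the variance of $X$ under the law reweighted proportionally to $e^{-\lambda X}$, so it is at most $1$. Taylor's formula gives $\psi(\lambda)\le\lambda^2/2$. $\square$

### 3.2 Analysis

**Theorem 1** (Theorem 1 of [1], with an explicit constant). *Let $K\ge2$ and $\delta\in(0,1/2]$, and suppose that Assumption 1 holds. With probability at least $1-\delta$, SER3 returns $k^*$ after at most*

$$\tau^*=\left\lceil\frac{56}{\Delta^2}\log\frac{4K}{\delta\Delta}\right\rceil$$

*rounds. Its sample complexity is therefore at most*

$$K\tau^*=O\left(\frac K{\Delta^2}\log\frac K{\delta\Delta}\right).$$

*Inequality (1) is needed only for $\tau_{\min}\le\tau\le\tau^*$.*

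The corresponding number of rounds in [1] has the constant $64$.

**Remark 1.** The proof in [1] applies Hoeffding's inequality for independent variables to the successive rewards of an arm. When $K\ge3$, the times at which these rewards are drawn depend on earlier eliminations, and hence on earlier rewards. They need not be independent. Conditioning on the past, one round at a time, handles this dependence and the shuffle together.

**Remark 2.** The proof also gives a bound arm by arm. Suppose that (1) holds for each arm $k$ with its own $\Delta_k\in(0,1]$, and define $\tau_k^*$ accordingly. Use $\Delta_k$ in the events (3) below, and take the union bound over all $\tau\ge\tau_{\min}$. With probability at least $1-\delta$, the arm $k^*$ is never discarded and each $k\ne k^*$ is discarded by round $\tau_k^*$. This takes at most $2\sum_{k\ne k^*}\tau_k^*$ plays.

## 4 Best Arm Identification with Switches

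The game now lasts $T\ge2$ steps. It is divided into $N$ segments $[T_n,T_{n+1})$, with $T_1=1$ and $T_{N+1}=T+1$. Segment $n$ has optimal arm $k_n^*$.

**Algorithm.** SER4 [1] starts a run of SER3 at time $1$. Just before each later time step, independently with probability $\varphi$, it abandons the current run and starts a new one. A run that has stopped plays the arm it returned until the next reset. Each possible starting time has its own independent supply of shuffles, so the resets are independent of all rewards and shuffles.

**The cost of switches.** Following Definition 1 of [1], a time step costs one unit if it is used for sampling, and one unit if the selected arm is not the optimal arm of its segment. The sample complexity $C$ is the total cost. Thus a step costs at most $2$, and it costs nothing if the current run has already returned the optimal arm of the current segment.

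**The gap.** The analysis of SER4 in [1] applies Theorem 1 after every reset. We make explicit the meaning of $\Delta$ that this requires.

**Assumption 2.** *There is $\Delta\in(0,1]$ with the following property. For a run started at any time in any segment $n$, inequality (1) holds with $k^*=k_n^*$, for every $k\neq k_n^*$ and every realization of $\tau\ge\tau_{\min}$ rounds contained in that segment.*

This holds, for instance, if $k_n^*$ leads every other arm by at least $\Delta$ throughout segment $n$.

**Theorem 2** (Theorem 2 of [1], with an explicit constant). *Let $K\ge2$, $\delta=1/T$, $\varphi\in(0,1]$ and $B=K\tau^*$, and suppose that Assumption 2 holds. With probability at least $1-\delta$ over the rewards and shuffles, the expectation of $C$ over the resets is at most*

$$4\left(\varphi BT+\frac N\varphi\right)=O\left(\frac{\varphi K}{\delta\Delta^2}\log\frac K{\delta\Delta}+\frac N\varphi\right).$$

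**Remark 3.** The two terms are those identified in [1]: the sampling after each reset, and the wait for a reset after each switch. The proof there has no term for the runs that fail, which we control by a second moment. If $\Delta\ge1/(KT)$, the choice $\varphi=\sqrt{N\delta/(K\log(K/\delta))}$ gives the bound $O\big(\Delta^{-2}\sqrt{NK\delta^{-1}\log(K/\delta)}\big)$ of Corollary 2 of [1].

## 5 Conclusion

The guarantee for SER3 rests on one property of the shuffle: given the past, each remaining arm is equally likely to occupy each position of the round. The difference between the rewards of two arms in a round is then a bounded, conditionally unbiased estimate of their gap over that round. A lower tail bound for the sum of these differences yields both correctness and the stopping time. We have treated the two sample complexity theorems of [1], and have not revisited its regret corollaries.

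## A Technical results

### A.1 Proof of Theorem 1

The first step reduces every failure to a one-sided deviation, and the second bounds its probability.

**Step 1. Every failure underestimates a gap.**

Put $A=4K/(\delta\Delta)\ge16/\Delta$. Since $56/\Delta^2\le A^2$ and $\log A\le A-1$, we have $\tau^*\le A^3$. Also $\tau^*\ge\tau_{\min}$ and $4K/\delta\le A$. Hence

$$r_{\tau^*}^2\le\frac{2\log(A^7)}{\tau^*}\le\frac{\Delta^2}4.\tag{2}$$

For $k\ne k^*$ and $\tau_{\min}\le\tau\le\tau^*$, define the event

$$E_{k,\tau}=\big\{\,k,k^*\in S_\tau\ \text{ and }\ \hat\mu_{k^*}(\tau)-\hat\mu_k(\tau)\le\Delta-r_\tau\,\big\}.\tag{3}$$

If SER3 does not return $k^*$ within $\tau^*$ rounds, there are two cases.

- The arm $k^*$ is discarded in a round $\tau\le\tau^*$. Then an empirical leader $k$ satisfies $\hat\mu_{k^*}(\tau)-\hat\mu_k(\tau)\le-r_\tau$, so $E_{k,\tau}$ occurs.
- The arm $k^*$ and another arm $k$ both survive round $\tau^*$. Then $\hat\mu_{k^*}(\tau^*)-\hat\mu_k(\tau^*)<r_{\tau^*}\le\Delta-r_{\tau^*}$ by (2), so $E_{k,\tau^*}$ occurs.

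**Step 2. Underestimation is unlikely.**

Fix $k\ne k^*$. If $k,k^*\in S_i$, let $X_i\in[-1,1]$ be the reward of $k^*$ minus the reward of $k$ in round $i$, and put $Z_i=g_k(i)-X_i$. Otherwise put $Z_i=0$.

Condition on the history before round $i$, which determines $S_i$ and $t_i$. Each arm of $S_i$ is played at a uniformly distributed time of the round, so $X_i$, when defined, has conditional mean $g_k(i)$. By Lemma 1, the conditional mean of $e^{\lambda Z_i}$ is at most $e^{\lambda^2/2}$. This is also true when $X_i$ is undefined, since then $Z_i=0$. Conditioning successively gives

$$\mathbb E\,e^{\lambda(Z_1+\dots+Z_\tau)}\le e^{\tau\lambda^2/2}.$$

On $E_{k,\tau}$, both arms are played in each of the first $\tau$ rounds, so (1) gives

$$Z_1+\dots+Z_\tau\ge\tau\Delta-\tau(\Delta-r_\tau)=\tau r_\tau.$$

Markov's inequality with $\lambda=r_\tau$ now yields

$$P(E_{k,\tau})\le e^{-\tau r_\tau^2/2}=\frac\delta{4K\tau^2}.$$

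Since $\sum_{\tau\ge1}\tau^{-2}<2$, the sum of these probabilities over $k$ and $\tau$ is less than $\delta$. Each round uses at most $K$ plays, and the theorem follows. $\square$

### A.2 Proof of Theorem 2

Call a time $s$ *bad* if $s,\dots,s+B-1$ lie in one segment and a run started at $s$, left uninterrupted, would not return the optimal arm of that segment within $B$ plays. This event depends only on $y(s),\dots,y(s+B-1)$ and on the shuffles attached to $s$. The first $\tau^*$ rounds of the run fit in these $B$ steps, so Theorem 1 bounds its probability by $\delta$. Let $F$ be the number of bad times.

**Step 1. Averaging over the resets.**

Fix the rewards and shuffles. Let $t$ lie in segment $n$, and let $s\le t$ be the starting time of the run in progress. If step $t$ has a positive cost, one of the following holds.

- *We have $s\le T_n$.* This has probability $(1-\varphi)^{t-T_n}$, which sums to at most $1/\varphi$ over each segment.
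- *A reset occurred in $(t-B,t]$.* This has probability at most $\varphi B$.
- *We have $T_n<s\le t-B$, and $s$ is bad.* A given $s\ge2$ starts the run in progress with probability $\varphi(1-\varphi)^{t-s}$, which sums to at most $1$ over $t\ge s$.

Each step costs at most $2$, so

$$\mathbb E_{\text{resets}}[C]\le2\left(\frac N\varphi+\varphi BT+F\right).\tag{4}$$

**Step 2. There are few bad times.**

The events that $s$ and $s'$ are bad are independent when $|s-s'|\ge B$. At most $2BT$ ordered pairs satisfy $|s-s'|<B$. Since $\delta=1/T$,

$$\mathbb E[F^2]\le T^2\delta^2+2BT\delta=1+2B\le4B.$$

Apply Markov's inequality to $F^2$. With probability at least $1-\delta$,

$$F\le2\sqrt{BT}\le\varphi BT+\frac N\varphi,$$

where the last step uses the inequality of arithmetic and geometric means and $N\ge1$. Substituting in (4) proves the theorem. $\square$
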